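# Entrywise Optimal Sparse Recovery by Iterative Soft/Hard Thresholding with Homotopy Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Jin and Lu proved that iterative soft/hard thresholding with continuation selects no false index and has $\ell^\infty$ error $O(\epsilon)$, where $\epsilon$ is the norm of the noise. Their coherence condition forces $n\gtrsim s^2$ measurements for an $s$-sparse signal in $\mathbb R^p$. For a random matrix and an arbitrary fixed signal, we show that the same algorithms reach the smaller error $O(\epsilon\sqrt{\ln p/n})$ with $n$ nearly linear in $s$. For soft thresholding this holds down to $n\approx 2s\ln(p/s)$, and we determine sharply when the output contains a false index. For hard thresholding with one iteration per level and $N$ levels, $O(s(\ln p+N))$ Gaussian measurements give no false index and the optimal error constant. Neither sample splitting nor a lower bound on the nonzero entries is needed.

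## I. Introduction

We consider the recovery of an $s$-sparse vector $x^\dagger\in\mathbb R^p$ from
$$y=\Psi x^\dagger+\eta,\qquad \epsilon=\|\eta\|,\tag{1}$$
where $\Psi\in\mathbb R^{n\times p}$, $n\le p$, has unit columns $\psi_1,\dots,\psi_p$. Proximal gradient methods for the $\ell^1$ and $\ell^0$ penalties apply, entry by entry, the maps
$$T_t(z)=\operatorname{sgn}(z)(|z|-t)_+\ \ \text{(soft)},\qquad T_t(z)=z\,\mathbf 1_{\{|z|>t\}}\ \ \text{(hard)},\tag{2}$$
see [2], [3]. Jiao, Jin and Lu [1] combined them with unit stepsize and a geometrically decreasing threshold. We index their method by the threshold $t$, which corresponds to the penalty parameter $\lambda=t$ (soft) or $\lambda=t^2/2$ (hard).

> **Algorithm 1** (ISTC for soft, IHTC for hard thresholding)
>
> 1. Input: $\Psi$, $y$, $\gamma\in(0,1)$, final threshold $t_*>0$, number of levels $L\ge1$, iterations per level $K\ge1$.
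> 2. Set $x^0=0$, $t_0=\gamma^{-L}t_*$ and $N=KL$.
> 3. For $k=1,\dots,N$, set $t_k=\gamma^{\lceil k/K\rceil}t_0$ and $x^k=T_{t_k}\big(x^{k-1}+\Psi^\top(y-\Psi x^{k-1})\big)$.
> 4. Output $x^*=x^N$.

Let $\mu=\max_{i\ne j}|\langle\psi_i,\psi_j\rangle|$. The main theorem of [1] states that if $\mu s<1/2$ and the parameters are suitably chosen, then (i) $\operatorname{supp}x^*\subset\operatorname{supp}x^\dagger$ and (ii) $\|x^*-x^\dagger\|_\infty=O(\epsilon)$. By the Welch bound, this hypothesis requires $n>2s^2$ when $p\ge2n$. Other coherence analyses [4], [5] have the same quadratic barrier.

With fewer measurements, continuation methods are known to satisfy $\ell^2$ bounds [6], [7], and to find the support when all nonzero entries are large [7]. Entrywise results exist for the exact Lasso minimizer [10]–[12], and for multistage procedures that split the data [8], [9]. Chen, Li, Tian and Zhu [9] also showed that, for Gaussian matrices with $n=o(s^2)$, no algorithm attains the error $O(\|\Psi^\top\eta\|_\infty)$ for all signals and noise vectors simultaneously. We therefore fix the signal and the noise before drawing the matrix.

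In this setting, Theorems 2 and 3 improve both the sample size and the error in [1], without changing the algorithm. Theorem 2 treats ISTC by leaving one column out, as in [11], along the iterates, as in [13]. This comparison breaks down for IHTC, where a tiny perturbation can reverse a thresholding decision. For Theorem 3 we deform the Gram matrix so that the run without one column makes the same decisions as the full run, and we bound the resulting change of measure.

## II. Convergence analysis

We begin with two elementary inequalities. The first is [1, Lemma 1].

**Lemma 1.** *For $a,b\in\mathbb R$, $|T_t(a+b)-a|\le t+|b|$. For soft thresholding, also $|T_t(a+b)-T_t(a)|\le|b|$.*

*Proof.* Both maps satisfy $|T_t(z)-z|\le t$. The soft map is continuous with slopes $0$ and $1$. ∎

Let $\mathcal A=\operatorname{supp}x^\dagger$, $s=|\mathcal A|\ge1$, and let $\mathcal I$ be the complement of $\mathcal A$.

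**Assumption 1.** The signal, the noise and the parameters are deterministic, and $t_0\ge\|x^\dagger\|_\infty$. The columns are independent unit vectors with $\mathbb E e^{\langle\psi_j,a\rangle}\le e^{\|a\|^2/(2n)}$ for all $a\in\mathbb R^n$.

This covers Bernoulli matrices with entries $\pm n^{-1/2}$, and *normalized Gaussian* matrices, whose columns are uniform on the sphere. Noise independent of $\Psi$ is handled by conditioning. If $a$ is independent of $\psi_j$, Chernoff's bound gives
$$\mathbb P\big(|\langle\psi_j,a\rangle|>\|a\|\sqrt{2u/n}\big)\le2e^{-u}.\tag{3}$$

Put $t_{N+1}=t_*$ and $S=s/\gamma^2+\epsilon^2/t_*^2$. Then
$$\epsilon^2+st_k^2\le St_{k+1}^2,\qquad 0\le k\le N.\tag{4}$$
Throughout, $\kappa\in(0,1/2]$ is arbitrary. The constants $C$ (large) and $c>0$ (small) depend only on $\kappa$ and $\gamma$. In proofs, $O(\cdot)$ hides absolute constants.

**Theorem 2 (ISTC).** *Let Assumption 1 hold, let $K$ and $L$ be arbitrary, and suppose that*
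$$n\ge(2+\kappa)S\ln(p/n),\qquad n\ge C(S+\ln p).\tag{5}$$
*Define*
$$\sigma^2=\frac1n\Big(\epsilon^2+\sum_i\min\{|x_i^\dagger|,t_{N-1}\}^2\Big),\qquad \zeta=t_*\Big(1+\sqrt{\frac{S\ln p}{n}}\Big).$$
*With probability at least $1-Cp^{-c}$, we have $x^*=T_{t_*}(x^\dagger+w)$, where*
$$\|w_{\mathcal A}\|_\infty\le\sigma\sqrt{2\ln s}+\kappa\zeta,\qquad \|w_{\mathcal I}\|_\infty\le\sigma\sqrt{2\ln p}+\kappa\zeta,\tag{6}$$
*and the following statements hold.*

- *(i) If $t_*\ge\sigma\sqrt{2\ln p}+\kappa\zeta$, then $\operatorname{supp}x^*\subset\mathcal A$.*
- *(ii) $\|x^*-x^\dagger\|_\infty\le2\zeta$. Under the condition in (i), this error is at most $t_*+\sigma\sqrt{2\ln s}+\kappa\zeta$.*
- *(iii) If $\Psi$ is normalized Gaussian and $t_*<\sigma\sqrt{2\ln p}-\kappa\zeta$, then $\operatorname{supp}x^*\not\subset\mathcal A$.*

**Theorem 3 (IHTC).** *Let Assumption 1 hold with $\Psi$ normalized Gaussian. Let $K=1$ and $n\ge Cs(\ln p+N)$. Outside an event of probability at most $3/p$, the inequality $\|\Psi^\top\eta\|_\infty\le(1-\kappa)t_*$ implies*
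$$x^k=T_{t_k}(x^\dagger+\Psi^\top\eta+z^k),\qquad\|z^k\|_\infty\le\kappa t_k,\qquad1\le k\le N.$$
*Consequently, for all these $k$,*

- *(i) $\operatorname{supp}x^k\subset\mathcal A$;*
- *(ii) $\|x^k-x^\dagger\|_\infty\le(1+\kappa)t_k+\|\Psi_{\mathcal A}^\top\eta\|_\infty\le2t_k$.*

In both theorems, support inclusion becomes equality once $\min_{i\in\mathcal A}|x_i^\dagger|$ exceeds the error bound. The next, simpler result covers IHTC with any $K$ and with non-Gaussian columns.

**Proposition 4.** *Let Assumption 1 hold, $n\ge(2+\kappa)S\ln(pN)$ and $n\ge C(s+\ln p)$. For either map in (2), with probability at least $1-Cp^{-c}$, all iterates are supported in $\mathcal A$ and $\|x^*-x^\dagger\|\le2\sqrt S\,t_*$.*

### A. Preliminary estimates

We treat the noise as an extra column $\psi_0=\eta/\epsilon$, taking any unit vector if $\epsilon=0$. Let $\mathbf H$ be the Gram matrix of $\psi_0,\dots,\psi_p$ minus the identity, and let $e^k=(\epsilon,x^\dagger-x^k)$. The update becomes
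$$x^{k+1}=T_{t_{k+1}}(x^\dagger+w^k),\qquad w_j^k=(\mathbf He^k)_j.\tag{7}$$

The unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points. Restricting a bilinear or symmetric quadratic form to such nets retains at least the fraction $1-2\delta$ of its norm [14, Ch. 4].

**Lemma 5.** *Let $0<\delta\le1/3$.*

*(a) For fixed $J\subset\{0,\dots,p\}$, $\ \mathbb P(\|\mathbf H_{JJ}\|>\delta)\le2\cdot9^{|J|}e^{-n\delta^2/40}$.*

*(b) If $\psi$ is uniform on the sphere, $\|a\|=1$, $r\ge3$ and $2\ln r\le\delta n$, then*
$$\mathbb P\big(\langle\psi,a\rangle\ge(1-2\delta)\sqrt{2\ln r/n}\big)\ge\tfrac\delta5\, r^{\delta-1}.$$

*Proof.* (a) For a unit vector $a$ supported in $J$, let $Y_j=\sum_{i\le j}a_i\psi_i$. The process $\|Y_j\|^2-\sum_{i\le j}a_i^2$ is a martingale with increments $2a_j\langle\psi_j,Y_{j-1}\rangle$ and final value $a^\top\mathbf Ha$. Stop it when its modulus exceeds $\delta/2$. Until then $\|Y_j\|^2\le5/4$, so the increments are conditionally subgaussian with variance proxy $5a_j^2/n$. Hence $\mathbb P(|a^\top\mathbf Ha|>\delta/2)\le2e^{-n\delta^2/40}$. Now use a $1/4$-net.

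(b) The density of $\langle\psi,a\rangle$ at $u$ is at least $\frac{\sqrt n}5(1-u^2)^{n/2}$. For $u/\sqrt{2\ln r/n}\in[1-2\delta,1-\delta]$ we have $u^2\le\delta$, so $(1-u^2)^{n/2}\ge e^{-nu^2/(2-2\delta)}\ge r^{\delta-1}$. Integrate over this interval. ∎

*Proof of Proposition 4.* As in [10], [15], first run the algorithm with the columns in $\mathcal A$ only. Fix a small $\delta=\delta(\kappa,\gamma)$ and let $J=\{0\}\cup\mathcal A$. By Lemma 5, $\|\mathbf H_{JJ}\|\le\delta$ with probability at least $1-2/p$.

On this event, Lemma 1 and (4) give $\|e^0\|\le\sqrt S\,t_1$ and $\|e^{k+1}\|\le\sqrt S\,t_{k+2}+\delta\|e^k\|$. Therefore $\|e^k\|\le\sqrt S\,t_{k+1}/(1-\delta/\gamma)$.

The residual $r^k$ of this run has norm at most $\sqrt{1+\delta}\,\|e^k\|$ and is independent of $\Psi_{\mathcal I}$. Apply (3) with $u=(1+\kappa/4)\ln(pN)$. For small $\delta$, we get $|\langle\psi_j,r^k\rangle|\le t_{k+1}$ for all $j\in\mathcal I$ and $k<N$, except with probability $2p^{-\kappa/4}$. The restricted and full runs then coincide. ∎

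### B. Proof of Theorem 2

Choose $\delta=\delta(\kappa,\gamma)$ small, with $q:=2\delta/\gamma\le1/4$. Then choose $\Lambda_0$ large, and finally $C$.

*Step 1: two uniform bounds.* Put $\Lambda=\max\{\ln(p/n),\Lambda_0\}$ and $m=\lfloor\delta^2n/(400\Lambda)\rfloor$. By (5), $n\ge(2+\kappa)S\Lambda$ and $m\Lambda\ge\delta^2n/800$. Since $\ln(ep/m)\le\Lambda+\ln(800e\Lambda/\delta^2)$, our choices also give
$$\ln(ep/m)+\ln(3/\delta)\le(1+\delta)\Lambda,\qquad(s+1)\ln(3/\delta)+\ln p\le\delta m\Lambda.$$
With probability at least $1-4/p$, the following hold for all $F\subset\mathcal I$ and all $a\in V:=\operatorname{span}\{\psi_j:j\in\{0\}\cup\mathcal A\}$:
$$\|\mathbf H_{JJ}\|\le\delta\quad\text{if }J=\{0\}\cup\mathcal A\cup F,\ |F|\le4m,\tag{8}$$
$$\|\Psi_F^\top a\|\le\frac{\sqrt{1+2\delta}}{1-2\delta}\sqrt{\frac{2m\Lambda}n}\,\|a\|\quad\text{if }|F|=m.\tag{9}$$

Indeed, (8) follows from Lemma 5(a), because $(ep/m)^{4m}9^{4m+s+1}\le e^{6m\Lambda}/p$ and $n\delta^2/40\ge10m\Lambda$.

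For (9), condition on $\Psi_{\mathcal A}$. For unit vectors $a\in V$ and $b\in\mathbb R^F$, the variable $\langle\Psi_Fb,a\rangle$ obeys the tail bound (3). With $a,b$ in $\delta$-nets, there are at most $(ep/m)^m(3/\delta)^{m+s+1}\le e^{(1+2\delta)m\Lambda}/p$ triples $(F,a,b)$. Take $u=(1+2\delta)m\Lambda$.

*Step 2: the iterates follow the thresholded signal.* Let $F_k=\mathcal I\cap\operatorname{supp}x^k$ and $\bar e^k=(\epsilon,x^\dagger-T_{t_k}(x^\dagger))$. By (4), $\|\bar e^k\|\le\sqrt S\,t_{k+1}$. We claim that (8) and (9) imply
$$|F_k|<m,\qquad\|e^k-\bar e^k\|\le q\sqrt S\,t_{k+1},\qquad0\le k\le N.\tag{10}$$

For $k=0$ we have $e^0=\bar e^0$. Assume (10) at $k$, and suppose that $F_{k+1}$ contains a set $F$ of size $m$. Split $e^k=\bar e^k+(e^k-\bar e^k)$ in (7). Then
$$\sqrt m<\frac{\|w_F^k\|}{t_{k+1}}\le(1+O(\delta))\sqrt{\frac{2m\Lambda S}n}+\delta q\sqrt S\le(1+O(q))\sqrt{\frac{2m}{2+\kappa}},$$
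where we used $\delta\le\sqrt{800m\Lambda/n}$. This is impossible for small $\delta$, so $|F_{k+1}|<m$. Lemma 1 and (8) now give
$$\|e^{k+1}-\bar e^{k+1}\|\le\|w^k_{\mathcal A\cup F_{k+1}}\|\le2\delta\sqrt S\,t_{k+1}\le q\sqrt S\,t_{k+2}.$$

*Step 3: leaving one column out.* Fix $j\ge1$ and run ISTC without column $j$ on the data $y-x_j^\dagger\psi_j$. Let $e^{k,j}$ and $r^{k,j}=\sum_{l\ne j}e_l^{k,j}\psi_l$ be its error and residual. Both are independent of $\psi_j$. The bounds (8) and (9) pass to this run, so it satisfies (10) with coordinate $j$ removed.

Let $d^k=(e_l^k-e_l^{k,j})_{l\ne j}$ and $g^k=\langle\psi_j,r^{k,j}\rangle$. Two consecutive iterates of the two runs, together with $j$, involve at most $4m$ indices of $\mathcal I$. Hence (7), (8) and Lemma 1 yield
$$\|d^{k+1}\|\le\delta(\|d^k\|+|e_j^k|),\qquad|w_j^k-g^k|\le\delta\|d^k\|,\qquad|e_j^{k+1}|\le t_{k+1}+|w_j^k|.\tag{11}$$
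Thus $\beta_k=(\|d^k\|+|e_j^k|)/t_k$ satisfies $\beta_0\le1$ and $\beta_{k+1}\le q\beta_k+1+|g^k|/t_{k+1}$.

Apply (3) to $g^k$ with $u=2\ln p+N-k$, for all $j$ and $k<N$. The total failure probability is at most $2/p$. On the event of Step 1, $\|r^{k,j}\|\le3\sqrt S\,t_{k+1}$, and so
$$1+|g^k|/t_{k+1}\le8\sqrt{N-k}\;\zeta/t_*.$$
Summing with the weights $q^{N-2-k}$ gives $\beta_{N-1}=O(\zeta/t_*)$. By (11), $w_j^{N-1}=g^{N-1}+O(q\zeta)$.

Let $\bar r^j=\sum_{l\ne j}\bar e_l^{N-1}\psi_l$. The vector $r^{N-1,j}-\bar r^j$ is independent of $\psi_j$, and (10) bounds its norm by $2q\sqrt S\,t_*$. Using (3) with $u=2\ln p$, we obtain
$$w_j^{N-1}=\langle\psi_j,\bar r^j\rangle+O(q\zeta)\quad\text{for all }j,\tag{12}$$
at a further cost of $2/p$ in probability.

*Step 4: conclusion.* We have $\|\bar r^j\|^2\le(1+\delta)n\sigma^2$, and $\sigma\sqrt{\ln p}\le\zeta-t_*$ by (4). Apply (3) to (12), with $u=\ln s+\delta^2\ln p$ on $\mathcal A$ and $u=(1+\delta^2)\ln p$ on $\mathcal I$. For small $\delta$ this proves (6) with $w=w^{N-1}$, at a cost of $4p^{-\delta^2}$. Statements (i) and (ii) follow from (6) and Lemma 1.

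For $j\in\mathcal I$, the vectors $\bar r^j$ coincide, depend only on $\Psi_{\mathcal A}$, and have squared norm at least $(1-\delta)n\sigma^2$. In the Gaussian case, apply Lemma 5(b) with $r=p$ to the $p-s\ge p/2$ independent columns in $\mathcal I$. Except with probability $e^{-\delta p^\delta/10}$, we get $\|w_{\mathcal I}\|_\infty\ge\sigma\sqrt{2\ln p}-O(q\zeta)$. This proves (iii). ∎

### C. Proof of Theorem 3

Let $\mathcal H$ be the space of symmetric matrices with zero diagonal indexed by $J=\{0\}\cup\mathcal A$. By rotation invariance, $W=\mathbf H_{JJ}$ has the same law as when $\psi_0$ is also uniform. Its density $\varphi$ on $\mathcal H$ is therefore proportional to $\det(I+W)^{(n-s-2)/2}$ on $\{I+W\succ0\}$ [16, Sect. 5.1].

The next lemma adapts the two-sided shift used in Mermin–Wagner arguments [17], [18].

**Lemma 6.** *Let $\Delta:\mathcal H\to\mathcal H$ be such that both maps $\mathrm{id}\pm\Delta$ preserve Lebesgue measure, and let $U\le n/16$. Let $E,E'\subset\mathcal H$ be measurable. Suppose that every $W\in E$ satisfies*
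$$\|W\|\le1/4,\qquad n\|\Delta(W)\|_F^2\le U,\qquad W+\Delta(W)\in E'.$$
*Then $\mathbb P(E)^2\le e^U\,\mathbb P(E')$.*

*Proof.* For $W\in E$, let $\alpha_j$ be the eigenvalues of $(I+W)^{-1/2}\Delta(I+W)^{-1/2}$. Then $\sum\alpha_j^2\le\frac{16}9\|\Delta\|_F^2\le\frac19$, so $\prod(1-\alpha_j^2)\ge e^{-2\|\Delta\|_F^2}$. It follows that $\varphi(W)^2\le e^U\varphi(W+\Delta)\varphi(W-\Delta)$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)^2\le e^U\int_E\varphi(W+\Delta(W))\,dW\int_{\mathcal H}\varphi(W-\Delta(W))\,dW\le e^U\,\mathbb P(E').\qquad∎$$

To prove the theorem, fix
$$\theta=\frac{\min\{\kappa,1-\gamma\}}3,\qquad b=\frac{52}{\kappa\gamma^2},\qquad m_0=\lceil4b^2\rceil,$$
$$M=\min\{s,N\},\qquad\delta=\frac{\theta\gamma}{80b\sqrt M},\qquad U=m_0(N+\ln p).$$
Since $M(s+N+\ln p)\le2s(N+\ln p)$, a large $C$ and Lemma 5(a) ensure
$$U\le\delta^2n,\qquad24\sqrt{sU/n}\le\theta\gamma,\qquad\mathbb P(\|W\|>\delta)\le2/p.\tag{13}$$

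Write $x=x^\dagger_{\mathcal A}$, $H=W_{\mathcal A\mathcal A}$ and $\xi=\epsilon W_{\mathcal A,0}$. For the actual Gram matrix, $\xi=\Psi_{\mathcal A}^\top\eta$. The constructions in Steps 1 and 2 apply to every $W\in\mathcal H$ with $\|\xi\|_\infty\le(1-\kappa)t_*$. For all other $W$, the shifts are defined to be zero.

*Step 1: an auxiliary iteration.* The indices whose selection is uncertain at step $l$ form the block
$$B_l=\{j\in\mathcal A:\ \big||x_j+\xi_j|-t_l\big|\le\theta t_l\},\qquad1\le l\le N.$$
The blocks are disjoint because $(1+\theta)\gamma<1-\theta$. Moreover,
$$\kappa t_l/2\le|x_j|\le2t_l\quad\text{for }j\in B_l.\tag{14}$$
Define
$$f^0=x,\qquad f^l=(I-P_l)x-P_l(\xi+Hf^{l-1}).\tag{15}$$
Here $P_l$ is a coordinate projection. It keeps $j\in B_l$ exactly when $|x_j+\xi_j+(Hf^{l-1})_j|>t_l$, and it keeps $j\notin B_l$ exactly when $|x_j+\xi_j|>t_l$. The definitions and Lemma 1 give two properties.

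- **(P1)** No index of $B_r$ is kept before step $r$. Thus $f^l=x$ on $B_r$ for $l<r$, and the first $r-1$ steps use no entry of $H$ in $B_r\times B_r$.
- **(P2)** If $\|Hf^{l-1}\|_\infty\le\theta t_l$, then $x-f^l=T_{t_l}(x+\xi+Hf^{l-1})$ and $\|f^l\|_\infty\le2t_l$.

We will show that the hypothesis of (P2) holds at every step.

*Step 2: a shift that preserves the decisions.* Fix $i\in\mathcal A$. Primes on vectors, matrices and blocks denote deletion of the index $i$. Let $h=(H_{ji})_{j\ne i}$ and $m_l=|B_l'|$. Call $B_l'$ *large* if $m_l\ge m_0$, and *small* otherwise. There are at most $M$ large blocks.

For each large block there is a linear map $a\mapsto D_l[a]$, with values in the symmetric zero-diagonal matrices supported in $B_l'\times B_l'$, such that
$$D_l[a]\,x'=a_{B_l'},\qquad\|D_l[a]\|_F\le\frac{4\|a_{B_l'}\|}{\kappa t_l\sqrt{m_l}}.\tag{16}$$
To see this, let $\chi=x_{B_l'}/\|x_{B_l'}\|$. By (14), $\|\chi\|_\infty^2\le1/4$. The adjoint of $D\mapsto D\chi$ sends $a$ to the off-diagonal part of $(a\chi^\top+\chi a^\top)/2$. The squared Frobenius norm of that matrix is
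$$\tfrac12\|a\|^2+\tfrac12\langle a,\chi\rangle^2-\sum_ja_j^2\chi_j^2\ge\tfrac14\|a\|^2.$$
So $D\mapsto D\chi$ has a right inverse of norm at most $2$, and (14) gives (16). For small blocks put $D_l=0$.

Starting from $\hat f^0=x'$ and $\Delta_0=0$, define
$$\begin{aligned}d^l&=(f^l)'-\hat f^l,\qquad v^l=H'd^l+f_i^lh,\qquad\Delta_{l+1}=\Delta_l+D_{l+1}[v^l],\\ \hat f^{l+1}&=(I-P_{l+1})x'-P_{l+1}\big(\xi'+(H'+\Delta_{l+1})\hat f^l\big).\end{aligned}\tag{17}$$
Here $P_{l+1}$ is the projection from (15), restricted to $\mathcal A\setminus\{i\}$. We regard $\Delta_k$ as an element of $\mathcal H$ by padding with zeros.

- **(P3)** For each $k$, the maps $W\mapsto W\pm\Delta_k(W)$ preserve Lebesgue measure and leave $\xi$ and $h$ unchanged.

Indeed, fix row $0$ of $W$, which fixes the blocks. By (P1), $d^l$ vanishes on $B_r'$ for $r>l$. By induction, $\hat f^l$ and $v^l$ use no entry in $B_r'\times B_r'$ for $r>l$. The shift of each diagonal block thus depends only on earlier diagonal blocks and on entries that are never shifted. Fubini's theorem proves (P3).

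Next, given a matrix $X$ indexed by $\mathcal A\setminus\{i\}$, define the *reduced iteration* as (15) with $(x',\xi',X)$ in place of $(x,\xi,H)$, with one change. For each small block $B_l'$, the decisions on $B_l'$ at step $l$ are prescribed by a list $\omega$. There are at most $2^{m_0N}\le e^U$ such lists.

- **(P4)** Let $X=H'+\Delta_k$, and let $\omega$ record the decisions made in (15). Then the reduced iteration produces $\hat f^l$ and $P_l$ for all $l\le k$.

This follows by induction. For $l<k$ and a large block $B=B_{l+1}'$, we have $\hat f^l=x'$ on $B$. Hence (16) gives
$$(X\hat f^l)_B=(H'\hat f^l+v^l)_B=(Hf^l)_B,$$
so the decisions on $B$ agree. All other decisions agree by definition. Finally, $P_{l+1}\Delta_k=P_{l+1}\Delta_{l+1}$ by (P1), so the iterates agree.

*Step 3: a stability bound.* For given $X$, projections $P_l$ and vectors $\hat f^l$, consider the linear recursion
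$$\bar d^0=0,\quad\bar v^l=X\bar d^l+u_lg,\quad\bar d^{l+1}=-P_{l+1}\Big(\bar v^l-\sum_{r\le l+1}D_r[\bar v^{r-1}]\hat f^l\Big)+c^l.\tag{18}$$
Suppose that $\|X\|\le2\delta$, and that $|u_l|\le2t_l$, $\|\hat f^l\|_\infty\le3t_l$ and $\|c^l\|\le\beta t_l$ for $l<k$. Then
$$\|\bar d^l\|\le b(\|g\|+\beta)t_l,\qquad l\le k.\tag{19}$$

Indeed, (16) gives $\|D_r[a]\hat f^l\|\le12t_l\|a_{B_r'}\|/(\kappa t_r)$. Let $\rho=\max_{r\le l}\|\bar d^r\|/t_r$. Because the blocks are disjoint, the sum in (18) has norm at most $24t_l(\|g\|+\delta\sqrt M\rho)/(\kappa\gamma)$. Therefore
$$\|\bar d^{l+1}\|/t_{l+1}\le\tfrac b2\big(\|g\|+\beta+\delta\sqrt M\rho\big),$$
and (19) follows by induction, since $b\delta\sqrt M\le1$.

When all $c^l$ vanish, we can write $\bar d^l=R_l(u)g$. The matrix $R_l(u)$ is linear in $u$, and $\|R_l(u)\|\le bt_l$.

*Step 4: a rare event.* Fix $k<N$. Given $W$, run the reduced iteration with $X=H'$ and a list $\omega$. In this step, $\hat f^l$ denotes its iterates and $R_l(u)$ the associated matrices. Call $\omega$ *admissible* if
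$$\|\xi'\|_\infty\le(1-\kappa)t_*,\qquad\|X\|\le2\delta,\qquad\|\hat f^l\|_\infty\le3t_l\quad(l\le k).$$
Let $E'$ be the event that, for some admissible $\omega$, one of the following fails:
$$\begin{aligned}&|\langle h,\hat f^k\rangle|\le\theta t_{k+1}/2,\\ &\|XR_l(u)h\|_\infty\le8b\delta t_l\sqrt{U/n}\quad\text{for all }l\le k\text{ and all }u\text{ with }|u_r|\le2t_r,\\ &Z:=n\sum_{B_r'\text{ large}}\|h_{B_r'}\|^2/m_r\le40U/m_0.\end{aligned}\tag{20}$$

Condition on all columns except $\psi_i$. This fixes every object in (20) except $h$. If an admissible list exists, then $\|H'\|\le1$, and hence $\mathbb Ee^{\langle a,h\rangle}\le e^{\|a\|^2/n}$. In particular,
$$\mathbb P\big(|\langle a,h\rangle|>4\|a\|\sqrt{U/n}\big)\le2e^{-4U}.$$
For a fixed admissible list, (13) shows that the first line of (20) fails with probability at most $2e^{-4U}$. By convexity, the second line need only be checked at the vertices of the box of $u$. It fails with probability at most $2sN2^Ne^{-4U}$.

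For the third line, let $Q$ be diagonal, with $Q_{jj}^2=nm_0/(4m_r)$ on each large block $B_r'$ and zero elsewhere. With an independent standard Gaussian vector $G$,
$$\mathbb Ee^{m_0Z/8}=\mathbb Ee^{\langle QG,h\rangle}\le\mathbb Ee^{\|QG\|^2/n}=\prod_{B_r'\text{ large}}\Big(1-\frac{m_0}{2m_r}\Big)^{-m_r/2}\le e^{m_0N/2}.$$
So the third line fails with probability at most $e^{-4U}$. Summing over the lists gives
$$\mathbb P(E')\le e^U(3+2sN2^N)e^{-4U}\le e^{-2U}.\tag{21}$$

*Step 5: the first failure.* Return to (15) and (17). Call $(i,k)$ *good* if
$$|(Hf^k)_i|\le\theta t_{k+1}\quad\text{and}\quad n\|\Delta_{k+1}\|_F^2\le U,$$
where $\Delta_{k+1}$ is constructed for the index $i$. Let $E_{i,k}$ be the event that $\|W\|\le\delta$, $\|\xi\|_\infty\le(1-\kappa)t_*$, all pairs $(j,l)$ with $l<k$ are good, and $(i,k)$ is not good. We claim that
$$W\in E_{i,k}\ \Longrightarrow\ W+\Delta_k(W)\in E'.\tag{22}$$

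Let $W\in E_{i,k}$. By (P2), $\|f^l\|_\infty\le2t_l$ for $l\le k$. Also $\|\Delta_k\|_F\le\sqrt{U/n}\le\delta$. Subtracting (17) from (15) shows that $d^l$ solves (18) with $X=H'$, $g=h$, $u_l=f_i^l$ and $c^l=0$. Since $\|h\|\le\delta$, induction on $l$ using (19) gives
$$\|d^l\|\le b\delta t_l\le t_l,\qquad\|\hat f^l\|_\infty\le3t_l,\qquad l\le k.$$

Now put $X=H'+\Delta_k$. By (P4), the list of actual decisions is admissible for $W+\Delta_k$. The vector $\Delta_kd^l$ vanishes on $B_{l+1}'$. Hence $d^l$ also solves (18) with this $X$, the same $g$ and $u$, and $c^l=P_{l+1}\Delta_kd^l$. Linearity and (19) give
$$\|d^l-R_l(u)h\|\le bt_l\sqrt{U/n},\qquad l\le k.\tag{23}$$

Suppose that $W+\Delta_k\notin E'$, so that (20) holds for this $X$ and list. Then
$$|(Hf^k)_i|\le|\langle h,\hat f^k\rangle|+\|h\|\,\|d^k\|\le\theta t_{k+1}/2+b\delta^2t_k\le\theta t_{k+1}.$$
On $B_{l+1}'$ we have
$$v^l=f_i^lh+XR_l(u)h+X(d^l-R_l(u)h).$$
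Insert these three terms into (16), and use (20) and (23). This gives
$$\sqrt n\,\|\Delta_{k+1}\|_F\le\frac4{\kappa\gamma}\Big(2\sqrt{40/m_0}+8b\delta\sqrt M+2b\delta\sqrt M\Big)\sqrt U\le\sqrt U.$$
Thus $(i,k)$ is good, a contradiction. This proves (22). By (P3), Lemma 6 and (21), $\mathbb P(E_{i,k})\le e^{-U/2}$.

*Step 6: conclusion.* Outside an event of probability $2/p+sNe^{-U/2}$, the bound on $\xi$ implies that all pairs are good. By (P2), $x-f^k$ is then the IHTC iterate restricted to the columns in $\mathcal A$, and $\|\Psi_{\mathcal A}f^k\|\le3\sqrt s\,t_k$.

The vectors $\Psi_{\mathcal A}f^k$ depend only on $\Psi_{\mathcal A}$. By (3) with $u=U$ and (13),
$$|\langle\psi_j,\Psi_{\mathcal A}f^k\rangle|\le\theta t_{k+1}\quad\text{for all }j\in\mathcal I,\ k<N,$$
except with probability $2pNe^{-U}$. If $\|\Psi^\top\eta\|_\infty\le(1-\kappa)t_*$, no index of $\mathcal I$ is therefore ever selected, and the restricted and full runs agree. The representation in the theorem holds with
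$$z^k=(\Psi^\top\Psi-I)(x^\dagger-x^{k-1}).$$
It gives (i), and Lemma 1 gives (ii). The failure probabilities add up to at most $3/p$. ∎

**Remark.** The cost of Algorithm 1 is $O(Nnp)$, with $N=K\ln(t_0/t_*)/\ln(1/\gamma)$, as in [1]. Theorem 2 places no restriction on $N$. In Theorem 3 the sample size is $O(s\ln p)$ whenever $t_0/t_*$ is bounded by a fixed power of $p$.

## III. Consequences and Discussions

### A. Choice of the final threshold

**Corollary 7.** *Let Assumption 1 hold, $\epsilon>0$ and $n\ge C(s+\ln p)$. Each statement holds with probability at least $1-Cp^{-c}$.*

*(a) Let $n\ge(2+2\kappa)\gamma^{-2}s\ln(p/s)$ and $t_*=C_1\epsilon\sqrt{\ln(ep/n)/n}$, with $C_1=C_1(\kappa,\gamma)$ large. Then ISTC satisfies*
$$\|x^*-x^\dagger\|_\infty\le4C_1\epsilon\sqrt{\ln p/n}.$$

*(b) Let $t_*=C_1\epsilon\sqrt{2\ln p/n}$, with any $C_1>0$, and put*
$$\vartheta=\Big(\frac{2s\ln p}{\gamma^2n}+\frac1{C_1^2}\Big)^{1/2}.$$
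*If $\vartheta\le1-\kappa$, then ISTC satisfies $\operatorname{supp}x^*\subset\mathcal A$ and $\|x^*-x^\dagger\|_\infty\le2t_*$. Conversely, let (5) hold, $\Psi$ be normalized Gaussian, $K=1$ and $\min_{i\in\mathcal A}|x_i^\dagger|\ge t_*/\gamma$. If $\vartheta\ge1+\kappa$, then $\operatorname{supp}x^*\not\subset\mathcal A$.*

*(c) Let $t_*=(1+3\kappa)\epsilon\sqrt{2\ln p/n}$. For ISTC with $n\ge Cs\ln p$, and for IHTC in the setting of Theorem 3,*
$$\operatorname{supp}x^*\subset\mathcal A,\qquad\|x^*-x^\dagger\|_\infty\le(1+7\kappa)\big(\sqrt{2\ln p}+\sqrt{2\ln s}\big)\frac\epsilon{\sqrt n}.$$

*Proof.* We may take $p$ large, since otherwise the probability bound is vacuous.

(a) Here $S=s/\gamma^2+n/(C_1^2\ln(ep/n))$, so (5) holds. It implies $n\ge S\ln(ep/n)$, and hence $\zeta\le2C_1\epsilon\sqrt{\ln p/n}$. Apply Theorem 2(ii).

(b) Here $\vartheta^2=2S\ln p/n$, so $\vartheta\le1-\kappa$ implies (5). Also $\zeta\le(1+\vartheta)t_*$ and $\sigma\sqrt{2\ln p}\le\vartheta t_*$, with equality in the last bound under the hypotheses of the converse. Apply Theorem 2 with $\kappa/4$.

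(c) For ISTC, a large $C$ gives $(\sigma-\epsilon/\sqrt n)\sqrt{2\ln p}\le\kappa t_*/2$ and $\vartheta\le1-\kappa/2$. Again apply Theorem 2 with $\kappa/4$. For IHTC, (3) gives
$$\|\Psi^\top\eta\|_\infty\le(1-\kappa)t_*,\qquad\|\Psi_{\mathcal A}^\top\eta\|_\infty\le\epsilon\sqrt{2(\ln s+\kappa^2\ln p)/n},$$
except with probability $4p^{-\kappa^2}$. Apply Theorem 3. ∎

No estimator can improve the constant in (c). Lower bounds of this type are known [8], [19], [20]. We include the single-swap argument for our normalization.

**Proposition 8.** *Let $\Psi$ be normalized Gaussian, $\eta\sim N(0,\nu^2I)$, and $\mathcal A$ a uniform set of size $s$, all independent. Let $s\to\infty$, $s\le p/2$ and $\ln p=o(n)$. Put $x^\dagger=a\mathbf 1_{\mathcal A}$, where $a=(1-\kappa)\nu(\sqrt{2\ln p}+\sqrt{2\ln s})$. Then every estimator $\hat x$ satisfies*
$$\mathbb P\big(\operatorname{supp}\hat x\subset\mathcal A,\ \|\hat x-x^\dagger\|_\infty<a\big)\to0.$$

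*Proof.* The event implies $\operatorname{supp}\hat x=\mathcal A$. Under the uniform prior, maximum likelihood maximizes the probability of this equality.

In probability, $\epsilon/(\nu\sqrt n)\to1$, and $\mu\to0$ by (3). Apply Lemma 5(b) with $r=p$ and with $r=s$. With probability tending to one, there are $j\in\mathcal I$ and $i\in\mathcal A$ such that $\langle\psi_j-\psi_i,\eta\rangle>a(1+\mu)$. Then $\|\eta+a(\psi_i-\psi_j)\|<\|\eta\|$, so exchanging $i$ for $j$ increases the likelihood. ∎

### B. Comparison of ISTC with $\ell^1$ methods

For $\gamma$ near one and $s/p$ small, the sample size in Corollary 7(a) approaches $2s\ln(p/s)$. This is the Donoho–Tanner threshold, which $\ell^1$ minimization requires even without noise [21]. The entrywise results in [8], [9], [11], [12] need at least an unspecified multiple of $s\ln(p/s)$ measurements. They also use either sample splitting or an exact Lasso solution.

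The boundary $\vartheta=1$ in Corollary 7(b) reads $n=2(s/\gamma^2+\epsilon^2/t_*^2)\ln p$. As $\gamma\to1$, it becomes Wainwright's threshold for the exact Lasso minimizer [10], although ISTC may take only one step per level. When $s=p^\alpha$ with $0<\alpha<1$, the converse applies asymptotically throughout $1<\vartheta^2<1/(1-\alpha)$.

### C. Comparison of IHTC with greedy methods

Ndaoud [7] proves sharp $\ell^2$ bounds for hard thresholding with decreasing thresholds, and support recovery under a minimum signal strength. The $\ell^\infty$ guarantee in [9] for iterative hard thresholding alone is uniform in the signal and needs $n\gtrsim s^2\ln(p/s)$. With $n\gtrsim s\ln p$, that work uses three different procedures on three disjoint parts of the data.

To our knowledge, Theorem 3 is the first optimal $\ell^\infty$ bound for unmodified IHTC with a nearly linear number of measurements and no gap condition on the signal. Any number of entries may lie arbitrarily close to the thresholds.

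For arbitrary $K$, Proposition 4 with $t_*=C_1\epsilon\sqrt{2\ln(pN)/n}$ gives support inclusion and $\|x^*-x^\dagger\|\le2C_1\epsilon$. Both conclusions of [1] thus persist with $n$ of order $s\ln(pN)$, with the error measured in the stronger $\ell^2$ norm.

## IV. Conclusion

For random matrices and a fixed signal, the guarantees of [1] hold with nearly linear rather than quadratic sample size, and the $\ell^\infty$ error improves by a factor of order $\sqrt{n/\ln p}$. We have located the boundary for false indices in ISTC, and shown that both algorithms attain the optimal error constant. Theorem 3 uses Gaussian columns, one iteration per level, and an additive term $sN$ in the sample size. We do not know whether these three restrictions can be removed.
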